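# Recovering from Biased Data Two Examples at a Time: Can Fairness Constraints Improve Running Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Stangl showed that the Equal Opportunity constraint lets empirical risk minimization (ERM) recover the Bayes Optimal Classifier from Under-Representation Bias and Labeling Bias. They consider two groups, unlimited data and unlimited computation. We allow arbitrarily many groups, each with its own unknown bias and only a few training examples, and ask whether fairness also helps computationally.

For halfspaces with a margin, it does. Under the Blum–Stangl assumptions, a Perceptron-like algorithm recovers the optimal classifier in polynomial time from **two examples per group**. The one exception is a true positive rate of exactly $1/2$. In that case, or if Equal Opportunity is relaxed by an arbitrarily small constant, statistical query algorithms need exponential resources at every fixed group size. More generally, a bounded group size suffices for efficient statistical query recovery if and only if some polynomial constraint on the confusion matrix always holds for the optimal classifier and always fails for its complement. The least degree of such a constraint, required to fail with a consistent sign, determines the group size to within one.

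## 1 Introduction

Blum and Stangl (2019) gave a reason to impose fairness that appeals to a learner who cares only about accuracy. In their model, examples from a disadvantaged group are dropped at label-dependent rates, and some positives are relabeled as negative. Neither operation changes a classifier's true positive rate. So the Equal Opportunity constraint of Hardt, Price and Srebro (2016) can be checked on the biased data, and it steers ERM back to the optimal classifier. They set aside the cost of solving this optimization problem.

That cost matters when the bias is local. Suppose hiring records come from thousands of offices. Each office has its own applicants and its own prejudices, and contributes a handful of records. No office's bias can be estimated. If the records are pooled, the noise rate varies from point to point, and such noise is a known barrier to learning even a halfspace efficiently.

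We ask whether knowing that the optimal classifier is fair removes this barrier.

### 1.1 Summary of Results

Let the optimal classifier $h^*$ be a halfspace with margin $\gamma$. As in Blum and Stangl, suppose it accepts a fraction $p$ of every group and has noise rate $\eta$ in every group.

Our main result (Theorem 4.1) is that if $p\ne\eta$, then $h^*$ can be learned to accuracy $\epsilon$ in polynomial time from $\tilde O(\gamma^{-4}\epsilon^{-2})$ pairs of examples, each pair drawn from one group. The feature distribution and all three bias parameters may change from group to group. No group needs to be unbiased. The condition $p\neq\eta$ says that the true positive rate of $h^*$ is not $1/2$.

For statistical query (SQ) algorithms, each of the following changes makes the problem exponentially hard:

- each group contributes one example;
- $p=\eta$, with any fixed number of examples per group;
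- $p$ varies across groups within an arbitrarily short interval, with any fixed number of examples per group.

This holds even when the bias is so mild that unconstrained ERM recovers $h^*$, so the obstacle is purely computational.

The last two statements follow from a characterization that covers every compact family of group parameters (Theorem 4.2). It shows that, for SQ algorithms, an exact fairness constraint is the only way to obtain efficient recovery from groups of bounded size.

### 1.2 Related Work

Sharma and Deshpande (2024) extend the Blum–Stangl theorem to Massart noise and to general hypothesis classes. Maity et al. (2021) characterize the subpopulation shifts that fairness constraints correct. Both describe the solution of a constrained problem at the population level. Work on computation has treated fairness as a source of hardness (Woodworth et al. 2017) or has assumed a learning oracle (Agarwal et al. 2018).

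With few groups and ample data from each, our problem is learning under class-conditional noise, which reduces to random classification noise (Ralaivola, Denis and Magnan 2006). With one example per group and mild bias, it is learning under Massart noise. The best efficient algorithms there reach error equal to the *largest* noise rate plus $\epsilon$ (Diakonikolas, Gouleakis and Tzamos 2019; Chandrasekaran et al. 2024; Diakonikolas and Zarifis 2024). This does not force the output to be close to $h^*$, and SQ algorithms cannot reach optimal error efficiently in general (Chen et al. 2020; Diakonikolas and Kane 2022; Nasser and Tiegel 2022). We reach optimal error, including when the observed noise rate exceeds $1/2$. Our inverse-margin weights and regret analysis follow Chandrasekaran et al.

Comparing two observations from one unit to cancel its nuisance parameters is classical in econometrics. Our model selection statistic is a version of Manski's (1987) conditional maximum score, and it is close to the group peer loss of Wang, Liu and Levy (2021). Our constraints resemble the nuisance-free moment conditions of Bonhomme (2012). These works do not give distribution-free polynomial-time algorithms for halfspaces.

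## 2 Model

Features lie in the unit ball of $\mathbb R^d$. Write $h_w(x)=\mathbf 1[w\cdot x\ge0]$.

### 2.1 True Label Generation

A group $z$ is drawn from an unknown distribution over a possibly infinite set of groups. Its members have features drawn from an unknown distribution $\mathcal D_z$. There is a unit vector $w^*$ with $|w^*\cdot x|\ge\gamma$ almost surely, and $h^*=h_{w^*}$. Features may describe the group, so two groups with unrelated halfspaces can be represented using two blocks of coordinates.

Let $p_z=\mathcal D_z(h^*=1)$. The true label equals $h^*(x)$, flipped with probability $\eta_z<1/2$. For a classifier $h$, put
$$e_z(h)=\mathcal D_z(h\ne h^*),\qquad \operatorname{dist}(h)=\mathbb E_z\, e_z(h).$$
The true error of $h$ exceeds that of $h^*$ by $\mathbb E_z[(1-2\eta_z)e_z(h)]\le\operatorname{dist}(h)$.

### 2.2 Biased Training Data

Each group has its own parameters $\beta_{POS},\beta_{NEG},\nu$. An example with positive true label survives with probability $\beta_{POS}$, and one with negative true label survives with probability $\beta_{NEG}$. A surviving positive is then relabeled as negative with probability $\nu$. The result is a *record*: either a pair $(x,y)$, or $\bot$ if the example was dropped.

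A *batch of size $m$* consists of $m$ independent records from one freshly drawn group. The learner sees independent batches and no other information about the groups.

The *type* of a group is $\theta=(p,\eta,\beta_{POS},\beta_{NEG},\nu)$. A *setting* is a nonempty compact set
$$\Theta\subset(0,1)\times[0,\tfrac12)\times(0,1]^2\times[0,1)$$
of allowed types. For each type, define
$$c^+=\beta_{POS}(1-\nu),\qquad c^-=\beta_{POS}\,\nu,\qquad s=(1-2\eta)\,c^+\beta_{NEG}.$$
Fix constants $\beta,g>0$ such that $\min(c^+,\beta_{NEG})\ge\beta$ and $s\,p(1-p)\ge g$ throughout $\Theta$. Every example survives with probability at least $\beta$.

### 2.3 Fairness Constraints and Efficient Recovery

The *outcome* of a record under $h$ is $(h(x),y)$ or $\bot$. Let $\Omega$ be the set of these five outcomes. Under $h^*$, outcome $(i,y)$ has probability $q_{iy}$, where
$$
\begin{aligned}
q_{11}&=p(1-\eta)c^+, & q_{10}&=p\big((1-\eta)c^-+\eta\beta_{NEG}\big),\\
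q_{01}&=(1-p)\eta c^+, & q_{00}&=(1-p)\big(\eta c^-+(1-\eta)\beta_{NEG}\big).
\end{aligned}\tag{1}
$$
We write $q_\theta$ both for this confusion matrix and for the distribution it defines on $\Omega$. The complement $1-h^*$ has confusion matrix $\bar q_\theta$, where $\bar q_{iy}=q_{1-i,y}$.

A group fairness criterion says that some statistic of the confusion matrix takes a common value in all groups. After clearing denominators, the usual criteria become polynomial identities.

**Definition 2.1.** A real polynomial $F$ in the four entries of the confusion matrix is an **orienting constraint** for $\Theta$ if
$$F(q_\theta)=0\quad\text{and}\quad F(\bar q_\theta)>0\qquad\text{for all }\theta\in\Theta.$$
Let $\deg\Theta$ be the least degree of an orienting constraint, or $\infty$ if none exists.

For existence it is enough that $F(\bar q_\theta)\neq0$ for all $\theta$, since we can square $F$.

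The polynomials of degree at most $m$ are exactly the functions $q\mapsto\mathbb E_{q^{\otimes m}}\varphi$ with $\varphi:\Omega^m\to\mathbb R$. Indeed, a monomial is the mean of a product of indicators, and the probability of $\bot$ is affine in the other four.

**Definition 2.2.** A setting admits **Efficient-Recovery$(m)$** if some algorithm, given $\gamma$, $\epsilon$ and batches of size $m$, runs in time $\operatorname{poly}(d,1/\gamma,1/\epsilon)$ and returns $h$ with $\operatorname{dist}(h)\le\epsilon$ with probability at least $2/3$.

An SQ algorithm (Kearns 1998) accesses the data only by asking for the mean of a $[-1,1]$-valued function of an entire batch. Answers are accurate to a tolerance $\rho$.

**Definition 2.3.** Batch size $m$ is **SQ-hard** for $\Theta$ if there is $c>0$ such that the following holds for every large $k$ divisible by $4$. With $d=k^4$, $\gamma=2/k^3$ and $\epsilon=c/k^3$, any algorithm that achieves $\operatorname{dist}(h)\le\epsilon$ with probability $2/3$ using $N$ queries of tolerance $\rho$ has $N/\rho^2\ge k^{k/4}/2$.

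## 3 Recovery Behavior Across Bias Models

A candidate $h$ can be wrong on a group in two ways. First, it may be far from both $h^*$ and $1-h^*$. Then two members of the group often receive the same prediction although $h^*$ separates them. Comparing their labels moves the learner toward $w^*$, with no need for fairness.

Second, $h$ may be close to $1-h^*$ on the group. It is then negatively correlated with that group's labels. However, the strength of the correlation depends on the unknown bias, so a few reversed groups can hide among correct groups whose correlation is a little stronger. An orienting constraint prevents this, because correct groups contribute exactly zero to it.

We now find the constraints available in each bias model. Fix $\eta\in(0,1/2)$ and $\beta\in(0,1)$, and allow all biases of the stated kind with $c^+,\beta_{NEG}\ge\beta$.

For a common $p$, the base rate is $\pi=p(1-\eta)+(1-p)\eta$, and the true positive rate of $h^*$ is $\tau=p(1-\eta)/\pi$. These satisfy
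$$\pi(2\tau-1)=p-\eta.\tag{2}$$
Equal Opportunity is the constraint
$$F_{EO}(q)=p(1-\eta)\,q_{01}-(1-p)\eta\, q_{11}.$$
By (1), $F_{EO}(q_\theta)=0$ and $F_{EO}(\bar q_\theta)=c^+\pi(p-\eta)$. So when $p\ne\eta$, one of $\pm F_{EO}$ is orienting in every bias model.

### 3.1 Under-Representation Bias

Here $\nu=0$, so false positive rates are also preserved. The constraint $(1-p)(1-\eta)q_{10}-p\eta\, q_{00}$ vanishes at $q_\theta$. Its value at $\bar q_\theta$ is $\beta_{NEG}\big((1-p)^2(1-\eta)^2-p^2\eta^2\big)$, which is positive when $p=\eta$. Thus the other half of Equalized Odds covers the exceptional case.

If $p$ varies, use $(1-\eta)^2q_{10}q_{01}-\eta^2q_{11}q_{00}$, which asks for equal odds ratios. It vanishes at $q_\theta$ and equals $p(1-p)\beta_{POS}\beta_{NEG}\big((1-\eta)^4-\eta^4\big)>0$ at $\bar q_\theta$.

### 3.2 Labeling Bias

Here $\beta_{POS}=\beta_{NEG}=1$. Demographic Parity, $q_{10}+q_{11}-p$, vanishes at $q_\theta$ and equals $1-2p$ at $\bar q_\theta$. It is therefore orienting when $p=\eta$.

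If $p$ varies, use $(1-\eta)q_{01}(q_{10}+q_{11})-\eta\, q_{11}(q_{00}+q_{01})$. It vanishes at $q_\theta$ and equals $c^+p(1-p)(1-2\eta)>0$ at $\bar q_\theta$.

### 3.3 Under-Representation Bias and Labeling Bias

When both biases are present, only Equal Opportunity remains.

**Lemma 3.1.** In the combined model, $\deg\Theta=\infty$ if $p=\eta$, or if $p$ ranges over an interval of positive length.

*Proof.* Fix $p$. The allowed triples $(c^+,c^-,\beta_{NEG})$ form a set with nonempty interior. By (1), the map from this triple to $(q_{11},q_{10},q_{00})$ is linear, and it is invertible because $\eta<1/2$. So the matrices $q_\theta$ include a relatively open subset of the hyperplane $H_p=\{F_{EO}=0\}$. Any polynomial vanishing on them vanishes on all of $H_p$.

If $p=\eta$, then $H_p=\{q_{11}=q_{01}\}$, which also contains every $\bar q_\theta$. If $p$ ranges over an interval, the polynomial vanishes on infinitely many distinct hyperplanes and so is zero. In neither case is it orienting. ∎

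## 4 Main Results

**Theorem 4.1.** Let $\alpha>0$. Suppose that $p_z-\eta_z\ge\alpha$ for all groups, or that $\eta_z-p_z\ge\alpha$ for all groups. Suppose also that the true positive rates $\tau_z$ of $h^*$ lie in an interval of length $\Delta\ge0$.

There is an algorithm that, given only $\gamma,\epsilon,\alpha,\beta,g$, uses $\tilde O(\gamma^{-4}\epsilon^{-2})$ batches of size two and $\tilde O(d\gamma^{-4}\epsilon^{-3})$ arithmetic operations. With probability at least $2/3$ it returns a halfspace $h$ with
$$\operatorname{dist}(h)\le\epsilon+O(\Delta).$$
The hidden constants are polynomial in $1/\alpha$, $1/\beta$ and $1/g$. In particular, every setting with common values $p\ne\eta$ admits Efficient-Recovery$(2)$.

The algorithm ignores a pair unless both records survive, so it need not be told about dropped examples.

**Theorem 4.2.** For every setting $\Theta$:

1. If $D=\deg\Theta$ is finite, then $\Theta$ admits Efficient-Recovery$(D+1)$ from $O(\gamma^{-4}\epsilon^{-2})$ batches. The algorithm can be implemented with polynomially many statistical queries of inverse polynomial tolerance.
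2. Every batch size $m<\deg\Theta$ is SQ-hard.

Table 1 combines these theorems with Section 3. Theorem 5.2 shows that the entries equal to 2 in the last two columns are optimal for SQ algorithms.

| Acceptance rate of $h^*$ | Under-Representation | Labeling Bias | Both |
|---|---|---|---|
| Common $p\ne\eta$ | 2 | 2 | 2 |
| Common $p=\eta$ | 2 | 2 | None |
| $p$ varies in an interval | 3 | 3 | None |

*Table 1: A batch size sufficient for efficient recovery, for a common $\eta\in(0,1/2)$. "None" means that every fixed size is SQ-hard.*

### 4.1 Proof of Main Theorem

We analyze one algorithm, which proves both Theorem 4.1 and the first part of Theorem 4.2. It uses batches of size $m\ge2$ and a test $\varphi:\Omega^{m-1}\to[-1,1]$. Assume that for some $\kappa>0$ and $\Delta_0\ge0$, the type $\theta$ of every group satisfies
$$-\Delta_0\le\mathbb E_{q_\theta^{\otimes(m-1)}}\varphi\le0,\qquad \mathbb E_{\bar q_\theta^{\otimes(m-1)}}\varphi\ge\kappa.\tag{3}$$

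Let $w$ be the current vector, with $\|w\|\le1$. Put $h=h_w$, $\sigma=2h-1$ and $a(x)=|w\cdot x|+\gamma/2$. Denote the first two records of the batch by $(x,y)$ and $(x',y')$. We use one update for each failure mode of Section 3.

- **Comparison update.** If both records survive and $h(x)=h(x')$, let
$$U=(y-y')\,\frac{a(x')\,x-a(x)\,x'}{a(x)+a(x')}.$$
Otherwise let $U=0$.
- **Fairness update.** Let $\omega\in\Omega^{m-1}$ list the outcomes under $h$ of records $2,\dots,m$. If the first record survives, let
$$V=-\varphi(\omega)\,\sigma(x)\,\frac{\gamma\, x}{2a(x)}.$$
Otherwise let $V=0$.

Both vectors have norm at most $1$. Set $\lambda=g\gamma/(5m)$. Starting from $w_1=0$, and with a fresh batch at each step, compute
$$w_{t+1}=\Pi\Big(w_t+\frac{U+\lambda V}{2\sqrt T}\Big),$$
where $\Pi$ is projection onto the unit ball. Return $h_{w_t}$ for a uniformly random $t\in\{1,\dots,T\}$.

For the analysis, let $\sigma^*=2h^*-1$ and
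$$r(x)=|w^*\cdot x|+\sigma^*(x)\sigma(x)\gamma/2.$$
The margin assumption gives $r(x)\ge\gamma/2$, and expanding the definitions gives
$$(w^*-w)\cdot x=\sigma^*(x)r(x)-\sigma(x)a(x).\tag{4}$$
Write $e_z=e_z(h)$. Let $v_z=\min(e_z,1-e_z)$, the distance from $h$ to the nearer of $h^*$ and $1-h^*$ on group $z$.

The first step shows that, within a pair, the bias reduces to a positive factor.

**Lemma 4.3.** $\ \mathbb E\big[(y-y')\mathbf 1[\text{both survive}]\mid z,x,x'\big]=s_z\big(h^*(x)-h^*(x')\big)$.

*Proof.* Let $b=\eta+(1-2\eta)h^*(x)$, and define $b'$ likewise. The first example is recorded as positive with probability $bc^+$ and as negative with probability $bc^-+(1-b)\beta_{NEG}$. The expectation is therefore
$$bc^+\big(b'c^-+(1-b')\beta_{NEG}\big)-b'c^+\big(bc^-+(1-b)\beta_{NEG}\big)=c^+\beta_{NEG}(b-b').\qquad∎$$

Next we show that the comparison update makes progress unless $h$ equals $h^*$ or $1-h^*$ on the group.

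**Lemma 4.4.** $\ \mathbb E[U\cdot(w^*-w)\mid z]\ge g\gamma\, v_z$.

*Proof.* Use primes for values at $x'$. When $h(x)=h(x')$, the terms $\sigma aa'$ arising from (4) cancel, so
$$(w^*-w)\cdot(a'x-ax')=a'\sigma^*(x)\,r-a\,\sigma^*(x')\,r'.$$
Condition on such $x,x'$ and apply Lemma 4.3. If $h^*(x)=h^*(x')$, the mean of $U\cdot(w^*-w)$ is zero. Otherwise $h^*(x)-h^*(x')=\sigma^*(x)=-\sigma^*(x')$, and the mean is
$$s_z\,\frac{a'r+ar'}{a+a'}\ge\frac{s_z\gamma}{2}.$$

Let $A=\mathcal D_z(h=0\mid h^*=1)$ and $B=\mathcal D_z(h=1\mid h^*=0)$, so that $e_z=p_zA+(1-p_z)B$. The event that $h(x)=h(x')$ and $h^*(x)\ne h^*(x')$ has probability $2p_z(1-p_z)M$, where
$$M=A(1-B)+B(1-A).$$
It remains to show that $M\ge v_z$. If $A,B\le1/2$, then $M\ge\max(A,B)\ge e_z$. If $A,B\ge1/2$, the same argument applied to $1-A$ and $1-B$ gives $M\ge1-e_z$. In the remaining case, $M=\frac12-2(A-\frac12)(B-\frac12)\ge\frac12$. ∎

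The fairness update makes progress on reversed groups. Apart from the slack $\Delta_0$, the harm it can do is at most proportional to $v_z$, which Lemma 4.4 will pay for.

**Lemma 4.5.** $\ \mathbb E[V\cdot(w^*-w)\mid z]\ge\dfrac{\kappa\beta\gamma}{2}\,\mathbf 1[e_z>\tfrac12]-\dfrac{\Delta_0\gamma}{2}-4m\,v_z$.

*Proof.* By (4), $V\cdot(w^*-w)=\varphi(\omega)J$, where $J=0$ if the first record is dropped, and otherwise
$$J=-\frac{\sigma\gamma}{2a}\,(w^*-w)\cdot x=\frac\gamma2\Big(1-\frac{\sigma\sigma^*r}{a}\Big).$$
The first expression gives $|J|\le2$. The second gives $J\le\gamma/2$ when $h(x)=h^*(x)$, and $J\ge\gamma/2$ when $h(x)\ne h^*(x)$ and the record survives.

Given $z$, the variables $J$ and $\omega$ are independent. So the quantity to bound is $\Phi K$, where $\Phi=\mathbb E[\varphi(\omega)\mid z]$ and $K=\mathbb E[J\mid z]$.

Suppose $e_z\le1/2$. Then $K\le\gamma/2+2v_z$. Let $\Phi^*$ be the mean of the test when outcomes are computed with $h^*$. The two lists of outcomes differ with probability at most $(m-1)v_z$, so $|\Phi-\Phi^*|\le2(m-1)v_z$. By (3), $-\min(\Delta_0,1)\le\Phi^*\le0$. Hence
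$$\Phi K\ge\Phi^*K-4(m-1)v_z\ge-\Delta_0\gamma/2-2v_z-4(m-1)v_z.$$

Suppose $e_z>1/2$. Then $K\ge(\beta\gamma/2)(1-v_z)-2v_z\ge\beta\gamma/2-3v_z$. Let $\bar\Phi\in[\kappa,1]$ be the mean of the test under $1-h^*$. As before, $|\Phi-\bar\Phi|\le2(m-1)v_z$. Hence
$$\Phi K\ge\bar\Phi K-4(m-1)v_z\ge\kappa\beta\gamma/2-3v_z-4(m-1)v_z.\qquad∎$$

**Lemma 4.6.** Under (3), the returned classifier satisfies
$$\mathbb E\operatorname{dist}(h)\le\frac{\Delta_0}{\kappa\beta}+\frac{20m}{g\kappa\beta\gamma^2\sqrt T}.$$

*Proof.* Let $G=U+\lambda V$. Since $g\gamma=5m\lambda$, Lemmas 4.4 and 4.5 give
$$\mathbb E[G\cdot(w^*-w)\mid z]\ge\lambda\Big(mv_z+\frac{\kappa\beta\gamma}2\mathbf 1[e_z>\tfrac12]-\frac{\Delta_0\gamma}2\Big)\ge\frac{\lambda\gamma}2\big(\kappa\beta e_z-\Delta_0\big).\tag{5}$$
The last step uses $e_z\le v_z+\mathbf 1[e_z>1/2]$ and $\kappa\beta\gamma/2\le m$.

Projection does not increase the distance to $w^*$, and $\|G\|\le2$. Therefore
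$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac{G_t\cdot(w^*-w_t)}{\sqrt T}+\frac1T.$$
Summing over $t$ gives $\sum_tG_t\cdot(w^*-w_t)\le2\sqrt T$. Taking expectations and using (5),
$$\frac{\lambda\gamma}2\big(\kappa\beta\,\mathbb E\operatorname{dist}(h)-\Delta_0\big)\le\frac2{\sqrt T}.$$
Substituting $\lambda$ finishes the proof. ∎

The learner does not know the true positive rate, so it will try several values and choose among the results. Define
$$R(h)=\mathbb E\big[(y-y')(h(x)-h(x'))\,\mathbf 1[\text{both survive}]\big].$$

**Lemma 4.7.** $\ 2g\operatorname{dist}(h)\le R(h^*)-R(h)\le2\operatorname{dist}(h)$.

*Proof.* With $A,B$ as in Lemma 4.4, Lemma 4.3 gives $R(h)=2\,\mathbb E_z[s_zp_z(1-p_z)(1-A-B)]$. Now use $p_z(1-p_z)(A+B)\le e_z\le A+B$. ∎

By this lemma and uniform convergence, maximizing the empirical $R$ over all halfspaces recovers $h^*$ from $O(d/(g\epsilon)^2)$ pairs in *every* setting. The fairness assumption is needed only for running time.

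*Proof of Theorem 4.1.* Take a grid in $[0,1]$ of spacing at most $\delta$ that contains $0$, $1/2$ and $1$.

Suppose first that $p_z-\eta_z\ge\alpha$ for all $z$. By (2), every $\tau_z$ exceeds $1/2$. Let $\hat\tau\ge1/2$ be the largest grid point not exceeding $\inf_z\tau_z$. Define
$$\varphi(i,y)=y(\hat\tau-i),\qquad\varphi(\bot)=0.$$
In group $z$, its mean under $h^*$ is $c^+_z\pi_z(\hat\tau-\tau_z)\in[-\Delta-\delta,0]$. Its mean under $1-h^*$ is
$$c_z^+\pi_z(\hat\tau-1+\tau_z)\ge c_z^+\pi_z(\tau_z-\tfrac12)\ge\beta\alpha/2,$$
again by (2). So (3) holds with $m=2$, $\Delta_0=\Delta+\delta$ and $\kappa=\beta\alpha/2$.

If instead $\eta_z-p_z\ge\alpha$ for all $z$, let $\hat\tau\le1/2$ be the smallest grid point that is at least $\sup_z\tau_z$. The test $y(i-\hat\tau)$ then satisfies the same bounds.

Run the algorithm for every grid point and both signs, on the same $T$ pairs. By Lemma 4.6 and Markov's inequality, with probability at least $5/6$ the run with the correct choice returns $h_0$ with
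$$\operatorname{dist}(h_0)=O\big(\Delta+\delta+\gamma^{-2}T^{-1/2}\big).$$
Use $O(\delta^{-2}\log(1/\delta))$ fresh pairs to estimate $R$ on all $O(1/\delta)$ candidates. By Hoeffding's inequality, all estimates are within $\delta$ with probability at least $5/6$.

Return the candidate $h$ with the largest estimate. Lemma 4.7 gives $\operatorname{dist}(h)\le(\operatorname{dist}(h_0)+\delta)/g$. Taking $\delta$ to be a small multiple of $\epsilon$ and $T$ a large multiple of $\gamma^{-4}\epsilon^{-2}$ proves the theorem. ∎

*Proof of Theorem 4.2, part 1.* Write an orienting constraint of degree $D$ as the mean of a function on $\Omega^D$, and scale that function into $[-1,1]$. By compactness of $\Theta$, it satisfies (3) with $m=D+1$, $\Delta_0=0$ and some $\kappa>0$. Apply Lemma 4.6 and Markov's inequality.

For the SQ version, replace $G$ by a coordinatewise estimate of its mean. An error of norm $\delta$ changes the progress $G\cdot(w^*-w)$ by at most $2\delta$, so inverse polynomial tolerance suffices. ∎

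## 5 Hardness Results

We reduce from learning with Massart noise. We need an instance with one-sided noise and inverse polynomial margin, so we include a short construction. Hiding the target in high-degree Fourier coefficients follows Feldman (2011) and Chen et al. (2020). The counting argument follows Szörényi (2009).

**Lemma 5.1.** Let $\xi\in(0,1/2]$, and let $k$ be a large multiple of $4$. There is a family of distributions $M_S$ on pairs $(x,\ell)$, with $x$ a unit vector in $\mathbb R^{k^4}$ and $\ell\in\{0,1\}$, and there are halfspaces $h_S$ of margin $2/k^3$, such that:

1. If $h_S(x)=0$, then $\ell=0$. If $h_S(x)=1$, then $\Pr[\ell=0\mid x]\le\xi$.
2. Suppose an algorithm makes $N$ queries of tolerance $\rho$ and, for every $S$, with probability $2/3$ finds $h$ with $M_S(h\ne h_S)\le\xi/k^3$. Then $N/\rho^2\ge k^{k/4}/2$.

*Proof.* Split $n=k^2$ coordinates into blocks of four, and let $S$ range over unions of $k/4$ blocks. There are at least $k^{k/4}$ such sets. For $u\in\{\pm1\}^n$, put
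$$t_S(u)=\sum_{i\in S}u_i,\qquad\psi_S(u)=\Big(1-\frac{t_S(u)^2}{k^2}\Big)\prod_{i\in S}u_i.$$
Each Fourier monomial of $\psi_S$ uses at least $k-2$ coordinates, all in $S$. Distinct sets share at most $k-4$ coordinates. So under the uniform distribution the $\psi_S$ are orthogonal, with mean zero and norm at most one. Bessel's inequality gives
$$\sum_S\langle f,\psi_S\rangle^2\le1\qquad\text{whenever }|f|\le1.\tag{6}$$
If $t_S=0$, then $\psi_S=1$, because $k/2$ is even. Otherwise $|t_S|\ge2$ and $1-\psi_S\ge4/k^2$.

Let $\zeta=4\xi/k^2$. Under $M_S$, with probability $\zeta$ we have $\ell=0$ and $u$ is uniform. Otherwise $\ell=1$ and $u$ has density $1-\psi_S$ relative to the uniform distribution. The feature vector is $x=uu^\top/n$.

The matrix $W_S=\mathbf 1_S\mathbf 1_S^\top-\frac2k\operatorname{diag}(\mathbf 1_S)$ has Frobenius norm at most $k$, and $W_S\cdot x=(t_S^2-2)/n$. It thus defines a halfspace $h_S$ of margin $2/k^3$ that rejects exactly when $t_S=0$. On that event $\ell=0$. Elsewhere
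$$\Pr[\ell=0\mid u]\le\frac{\zeta}{\zeta+(1-\zeta)4/k^2}\le\xi.$$
This proves part 1.

Suppose $M_S(h\ne h_S)\le\xi/k^3=\zeta/(4k)$, and view $h$ as a function of $u$. Expectations below are over uniform $u$. Since $\Pr[t_S=0]\ge1/k$, the examples with $\ell=0$ force $\mathbb E[1-h]\ge3/(4k)$. The examples with $\ell=1$ force $\mathbb E[(1-h)(1-\psi_S)]\le1/(4k)$. Therefore $\langle1-h,\psi_S\rangle\ge1/(2k)$. By (6), a given $h$ succeeds for at most $4k^2$ sets $S$.

Fix the algorithm's randomness. Answer its queries as if $u$ were uniform and independent of $\ell$, with $\Pr[\ell=0]=\zeta$. For a query $f$, this answer differs from the mean under $M_S$ by at most $|\langle f(\cdot,1),\psi_S\rangle|$. By (6), all answers are valid for all but $N/\rho^2$ sets $S$.

Against an oracle that gives these answers whenever they are valid, the success probability for a random $S$ is at most $(N/\rho^2+4k^2)/k^{k/4}$. Part 2 follows. ∎

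We now show that, without an orienting constraint, one noisy example can be expanded into a whole batch.

*Proof of Theorem 4.2, part 2.* In $\mathbb R^{\Omega^m}$, let $L$ be the linear span of the vectors $q_\theta^{\otimes m}$, and let $C$ be the convex hull of the vectors $\bar q_\theta^{\otimes m}$, for $\theta\in\Theta$. The set $C$ is compact.

If $L$ and $C$ were disjoint, some linear functional would vanish on $L$ and be positive on $C$. That would be an orienting constraint of degree at most $m$. Since $m<\deg\Theta$, there is a distribution $\bar Q\in C$ with a finite expansion
$$\bar Q=\sum_jb_j\,q_{\theta_j}^{\otimes m}.$$
Comparing total masses gives $\sum_jb_j=1$. Put
$$\Lambda=\sum_j|b_j|,\qquad Q=\sum_j\frac{|b_j|}{\Lambda}\,q_{\theta_j}^{\otimes m},\qquad\xi=\frac1{2\Lambda}\le\frac12.$$
For $0\le\xi'\le\xi$, each coefficient $(1-\xi')|b_j|/\Lambda+\xi'b_j$ is nonnegative. So $(1-\xi')Q+\xi'\bar Q$ is a mixture of the distributions $q_{\theta_j}^{\otimes m}$.

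Given $(x,\ell)\sim M_S$, draw a list of $m$ outcomes from $Q$ if $\ell=1$, and from $\bar Q$ if $\ell=0$. Turn it into a batch by the rule
$$(1,y)\mapsto(x,y),\qquad(0,y)\mapsto(-x,y),\qquad\bot\mapsto\bot.$$
This procedure does not depend on $S$. To see that it produces a valid instance with $h^*=h_S$, condition on $x$.

- If $h_S(x)=1$, the list has distribution $(1-\xi')Q+\xi'\bar Q$ for some $\xi'\le\xi$. Each mixture component $q_\theta^{\otimes m}$ yields a batch from a group of type $\theta$ with mass $p$ on $x$ and mass $1-p$ on $-x$.
- If $h_S(x)=0$, the list has distribution $\bar Q\in C$. Each mixture component $\bar q_\theta^{\otimes m}$ yields a batch from a group of type $\theta$ with mass $p$ on $-x$ and mass $1-p$ on $x$.

In both cases the group puts mass at least $\min(p,1-p)\ge g$ on $x$. Hence $\operatorname{dist}(h)\ge g\,M_S(h\ne h_S)$. A query about a batch becomes a query about $(x,\ell)$ by averaging over the procedure. Lemma 5.1 now gives SQ-hardness with $\epsilon=g\xi/k^3$. ∎

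Theorem 4.2 leaves batch size $\deg\Theta$ undecided. For Equal Opportunity we can settle it, already in the original two-group model with membership hidden.

**Theorem 5.2.** Fix $p\in(0,1)$, $\eta\in[0,1/2)$ and $\nu\in(0,1)$. Batch size one is SQ-hard for the setting with the two types $(p,\eta,1,1,0)$ and $(p,\eta,1,1,\nu)$.

*Proof.* Apply Lemma 5.1 with $\xi=\nu/4$, and let $\bar c=1-\nu/2$. Every $h_S$ rejects the unit vector $x_0=-I_n/k$, with margin at least $2/k^3$. Let $\mu=p/M_S(h_S=1)$. This number does not depend on $S$, and it tends to $p$ as $k$ grows.

Generate a record as follows. With probability $\mu$, draw $(x,\ell)\sim M_S$ and label $x$ positive with probability $\bar c(\eta+(1-2\eta)\ell)$. Otherwise output $x_0$, labeled positive with probability $c_0\eta$, where $c_0$ is chosen below. Then $\Pr[h_S=1]=p$, and
$$\Pr[y=1\mid x]=c(x)\big(\eta+(1-2\eta)h_S(x)\big).$$
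Here $c(x)\in[\bar c-\xi,\bar c]$ on accepted points, $c(x_0)=c_0$, and $c(x)=\bar c$ on the other rejected points.

For large $k$, the point $x_0$ carries at least half of the rejected mass. So some $c_0\in[\bar c-2\xi,\bar c]$ makes
$$\mathbb E[c(x)\mid h_S=0]=\mathbb E[c(x)\mid h_S=1].$$
By symmetry, $c_0$ does not depend on $S$. All values of $c$ lie in $[1-\nu,1]$.

Assign $x$ to Group B with probability $(1-c(x))/\nu$, and to Group A otherwise. Membership is independent of $h_S(x)$, so $h_S$ accepts a fraction $p$ of each group. Applying Labeling Bias $\nu$ to Group B reproduces the record distribution above.

Finally, $\operatorname{dist}(h)\ge p\,M_S(h\ne h_S)$. Lemma 5.1 gives SQ-hardness with $\epsilon=p\xi/k^3$. ∎

## 6 Conclusion

When bias varies across many small groups, pairs of examples always contain enough information to recover the optimal halfspace. Whether an SQ algorithm can recover it efficiently from groups of bounded size depends on whether an orienting constraint exists. Under the combined bias of Blum and Stangl, Equal Opportunity is the only source of such a constraint.

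The lower bounds concern a fixed group size as $\epsilon\to0$. If the size may grow like $\log(1/\epsilon)$, Lemma 4.6 applies in every setting. Split records $2,\dots,m$ into pairs, sum the statistic defining $R$, and let $\varphi=\mathbf 1[\text{sum}<0]-\delta$. For $m$ of order $g^{-2}\log(1/\delta)$, Hoeffding's inequality gives (3) with $\Delta_0=\delta$ and $\kappa=1-2\delta$.

Our hardness results apply to SQ algorithms, and our algorithm relies on a margin. We do not know whether pairs suffice for halfspaces without a margin. For general settings, we also leave open when batch size $\deg\Theta$ suffices.
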